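# Relative errors in the last resolvent cost memory: sharp lower bounds for linear splitting schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact Douglas–Rachford, Chambolle–Pock and Davis–Yin methods of Alves, Lorenz and Naldi all compute their last resolvent exactly. We show that, among stationary linear schemes with arbitrary matrix coefficients, this is the price of a reduced state.

Consider a sum of $N\ge2$ operators on $\mathbb R^n$, $n\ge2$, with one resolvent call per operator, ordered by a connected directed acyclic graph. The least state dimension of a scheme that tolerates relative errors is $(N-1)n+k$, where $k$ is the dimension spanned by the errors allowed at the sinks. For $0\in A_1x+K^*A_2Kx$ with $\operatorname{rank}K\ge2$ and one call per operator, an inexact last call forces the full primal–dual dimension. Further calls save nothing if all calls are inexact and must converge to a common primal–dual solution.

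The lower bounds hold already for convex minimization. An exactly convergent scheme below these bounds can be made to diverge on the intersection of a line and a hyperplane, by errors that are quadratic in the residual. No choice of nonnegative relaxation parameters restores convergence. The quadratic order is sharp for firmly nonexpansive schemes.

## 1 Introduction

We study the inclusion
$$0\in A_1x+K_2^*A_2K_2x+\dots+K_N^*A_NK_Nx. \tag{1}$$
Here $N\ge2$, each $A_i$ is maximal monotone on $H_i=\mathbb R^{n_i}$, and each $K_i:H_1\to H_i$ is linear of rank at least two. We put $K_1=I$.

A splitting method for (1) should carry a small state between iterations. It should also accept approximate resolvents under a relative-error test. Alves, Lorenz and Naldi [1] obtain both properties by combining the hybrid proximal extragradient (HPE) method [2] with degenerate preconditioners [3]. In each of their three algorithms, however, the last resolvent is exact. We ask whether a better analysis, or a better correction step, could remove this restriction.

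**The degenerate HPE method.** We use the following finite-dimensional case of [1, Theorem 2.7]. Let $\mathcal A$ be maximal monotone with a zero and let $\mathcal C$ be linear and injective. Assume that $(\mathcal{CC}^*+\mathcal A)^{-1}$ is everywhere defined, single-valued and Lipschitz. If $\sigma\in[0,1)$ and
$$\mathcal Cz^k\in\mathcal A\tilde u^k,\qquad \|z^k+\mathcal C^*\tilde u^k-w^k\|\le\sigma\|\mathcal C^*\tilde u^k-w^k\|,\qquad w^{k+1}=w^k-z^k, \tag{2}$$
then $w^k$ converges and $\tilde u^k$ converges to a zero of $\mathcal A$. The state $w^k$ has dimension $\operatorname{rank}\mathcal{CC}^*$, so degeneracy saves memory.

**An example.** Let $A_1$ and $A_2$ be the normal cones of the first axis in $\mathbb R^2$ and of the line spanned by $v=(\cos t,\sin t)$, where $0<t<\pi/2$. Run the Douglas–Rachford method with an error in the second resolvent:
$$x_1=J_{A_1}w,\qquad x_2=J_{A_2}(2x_1-w+e),\qquad w^+=w+x_2-x_1 .$$
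The choice $e=(\sin^2t/\cos t)\,w_1v$ gives
$$w^+=\begin{pmatrix}1&-\sin t\cos t\\ \tan t&\cos^2t\end{pmatrix}w,\qquad \|e\|\le\tan t\,\|w^+-w\| .$$
This matrix has determinant $1$ and trace $2-\sin^2t$. The iterates therefore circle on an ellipse, although the relative error is as small as we like.

When the second resolvent is exact, the residuals $x_1-x_2$ and $a_1+a_2$ coincide, where $a_i\in A_ix_i$ are the computed values. One stored vector can then accumulate both. An error separates them. We show that every linear scheme with too small a state fails for this reason.

### 1.1 Related work

For exact resolvents and scalar coefficients, Ryu [4] and Malitsky and Tam [5] proved that a scheme calling each of $N$ resolvents once must store $N-1$ vectors. Forward steps and linear compositions are treated in [6, 7]. The graph-based methods of Bredies, Chenchene and Naldi [8] attain the bound.

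For relative errors, Eckstein and Yao [9] store one vector and allow errors in the first of two resolvents. Svaiter [10] allows errors in the second resolvent, or in both, and stores two vectors. Projective splitting [11] and the inexact method of partial inverses [12, 13] also keep the full primal–dual state. A recent general framework is [14]. We know of no published lower bound showing that the larger state is needed.

The closest negative result is [4, Theorem 2]: Douglas–Rachford splitting with two different stepsizes can diverge for monotone operators. A stepsize mismatch can be read as a relative error in the second resolvent. This concerns one update rule, and small mismatches are harmless for convex functions [15].

We borrow from [4] the device of changing the operators while keeping the answers at a fixed point. The rotation of Douglas–Rachford iterates between two lines is well known [16]. Our upper bounds adapt the construction of [8] and rely on (2).

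### 1.2 Contribution

All results concern the stationary linear schemes of Definition 2.1, with convergence as in Definition 2.2.

- We give a linear-algebraic condition under which a convergent scheme is destabilized by errors of second order (Theorem 2.7). The hard problem is a linear feasibility problem. For firmly nonexpansive schemes the order cannot be improved (Proposition 2.9).
- For sums with one call per operator and a connected evaluation graph, we determine the least state dimension for every choice of error subspaces (Theorem 3.2). Errors are free except at the sinks, where each dimension of error costs one dimension of state.
- We show that the full dimension $n_1+\dots+n_N$ is needed in two cases: when all calls are inexact, however many there are (Theorem 3.1), and when the last of two calls is inexact (Theorem 3.4).

### 1.3 Notation

We write $J_A=(I+A)^{-1}$, $\iota_U$ for the indicator function of a set $U$, and $\mathbf H=H_1\times\dots\times H_N$. The *residual* of $(x,a)\in\mathbf H^2$ is
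$$\rho(x,a)=\Big(\sum_lK_l^*a_l,\ x_2-K_2x_1,\ \dots,\ x_N-K_Nx_1\Big)\in\mathbf H .$$
The map $\rho$ is onto. Its kernel is $V\times V^\perp$, where $V=\{(K_lp)_l: p\in H_1\}$.

A *solution pair* is an $(x,a)\in\ker\rho$ with $a_l\in A_lx_l$ for all $l$. Solution pairs exist exactly when (1) is solvable. The problem is *convex* if $A_l=\partial f_l$ with $f_l$ proper, convex and lower semicontinuous.

## 2 Linear schemes under relative errors

**Definition 2.1.** A *scheme* has a state $w\in\mathbb R^D$ and makes calls $j=1,\dots,m$ in each iteration. Call $j$ addresses an operator $A_{i(j)}$ with a stepsize $\gamma_j>0$, and every operator is addressed at least once.

The *query* $c_j$ is a linear function of $w$ and the earlier answers. The *answer* is a point $(y_j,b_j)$ of the graph of $A_{i(j)}$, and its *error* is
$$e_j=y_j+\gamma_jb_j-c_j .$$
The new state is $w+\Delta$, where the *increment* $\Delta$ is a linear function of $w$ and all answers.

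The linear maps are the same in every iteration. They may depend on the $K_l$ but not on the $A_l$. The scheme is *frugal* if each operator is called once.

The scheme knows its errors, so extragradient corrections are included. Resolvents of $A_l^{-1}$ are included by Moreau's identity. Since $y_j=J_{\gamma_jA_{i(j)}}(c_j+e_j)$, the answers are Lipschitz functions of $(w,e)$. Let $T$ be the exact step, with $e=0$. There is a constant $c>0$, depending only on the scheme, with
$$\|w+\Delta-Tw\|\le c\|e\|. \tag{3}$$
We put $d(w)=\operatorname{dist}(w,\operatorname{Fix}T)$.

**Definition 2.2.** A run *converges* if $w^k$ converges and there is a solution pair $(x,a)$ with $(y_j^k,b_j^k)\to(x_{i(j)},a_{i(j)})$ for all $j$. A scheme is *convergent* if all exact runs converge on all solvable convex problems.

A scheme *tolerates* a subspace $\mathcal E$ of errors if there is $\sigma>0$ such that, on all solvable convex problems, every run with
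$$e^k\in\mathcal E,\qquad\|e^k\|\le\sigma\|\Delta^k\|$$
converges.

**Remark 2.3.** For a frugal scheme to be convergent, it suffices that $w^k$ converges and that some linear function $\bar x$ of the state and the answers converges to a solution of (1).

Indeed, let $(x_l,a_l)$ be the answers at a fixed point. Replace $A_l$ by $a_l+Q_l(\cdot-x_l)$ with $Q_l$ symmetric positive definite. The fixed point and $\bar x$ do not change, so
$$\sum_lK_l^*\big(a_l+Q_l(K_l\bar x-x_l)\big)=0$$
for all such $Q_l$. This forces $x_l=K_l\bar x$ and $\sum_lK_l^*a_l=0$.

Call a state *idle* if all queries and the increment vanish there when all answers are zero. The idle states form a subspace $W_0$. Adding an idle state changes no query and no increment. Hence the scheme acts on $\mathbb R^D/W_0$, with the same answers and errors.

The quotient of a convergent scheme is convergent, and it has no nonzero idle state. To see the latter, suppose the class of $w$ is idle. For $f_l\equiv0$ the exact run from $w$ is $w+k\Delta$, so $\Delta=0$ and $w\in W_0$.

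**Lemma 2.4 (Fixed points).** *Let a convergent scheme have no nonzero idle state. For every convex problem, solvable or not, the answers at a fixed point of $T$ form a solution pair. This defines a bijection from $\operatorname{Fix}T$ onto the set of solution pairs.*

*Proof.* Let $(y_j,b_j)$ be the answers at a fixed point, and put
$$g_l=\max_{i(j)=l}\big\{f_l(y_j)+\langle b_j,\cdot-y_j\rangle\big\}+\operatorname{dist}^2\big(\cdot,\operatorname{conv}\{y_j:i(j)=l\}\big).$$
These functions are finite, convex and coercive, so they define a solvable problem. Since $b_j\in\partial g_{i(j)}(y_j)$, the same state is fixed for that problem, with the same answers. The constant run converges, so the answers form a solution pair.

Conversely, let $(x,a)$ be a solution pair. It is the only solution pair for the functions $\langle a_l,\cdot\rangle+\frac12\|\cdot-x_l\|^2$. The limit of an exact run for these functions is a fixed point with answers $(x,a)$. It is therefore fixed for the original problem too.

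Finally, two fixed points with the same answers differ by an idle state. ∎

We say that $(x,a)\in\mathbf H^2$ is *fed* to the scheme if every call $j$ is answered by $(x_{i(j)},a_{i(j)})$, regardless of the operators. Let $\mathcal L_{\mathcal E}$ be the linear space of triples $(w,x,a)$ for which feeding $(x,a)$ at $w$ gives an error in $\mathcal E$.

**Definition 2.5.** A *false fixed point* for $\mathcal E$ is a triple in $\mathcal L_{\mathcal E}$ with $\Delta=0$ and $\rho(x,a)\ne0$.

Both $\Delta$ and $\rho$ are linear on $\mathcal L_{\mathcal E}$. So a false fixed point exists whenever
$$D<\dim\rho(\mathcal L_{\mathcal E}). \tag{4}$$
A false fixed point is not yet a counterexample, because no relative test accepts a nonzero error with a zero increment. We will use its error as a direction in which to push a slowly rotating run.

The hard problems are as follows. Fix an index $i\ge2$, a vector $p\in H_1$ with $K_ip\ne0$, and a unit vector $q\in H_i$ orthogonal to $K_ip$. Put $h=K_ip/\|K_ip\|^2$ and $q_t=q+th$, and consider
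$$f_1=\iota_{\mathbb Rp},\qquad f_i=\iota_{q_t^\perp},\qquad f_l=0\quad(l\ne1,i). \tag{$P_t$}$$

Since $\langle K_ip,q_t\rangle=t$, the only solution pair for $t\neq0$ is zero. For $t=0$ the solution pairs form a plane with coordinates $(\alpha,\beta)$:
$$x_l=\alpha K_lp,\qquad a_i=\beta q,\qquad a_1=-\beta K_i^*q,\qquad a_l=0\quad(l\ne1,i). \tag{5}$$
A step on $(P_t)$ has the form $w+\Delta=T_tw+F_te$, with matrices analytic in $t$. Define
$$\kappa(x,a)=\Big(\big\langle p,\textstyle\sum_lK_l^*a_l\big\rangle,\ \langle q,x_i-K_ix_1\rangle\Big),\qquad \Omega(\alpha,\beta)=(\beta,-\alpha).$$

**Proposition 2.6 (Slow variables).** *Let a convergent scheme have no nonzero idle state. Then $1$ is a semisimple eigenvalue of $T_0$ of multiplicity two, and all other eigenvalues have modulus less than one. Moreover, there are a linear map $\phi:\mathbb R^D\to\mathbb R^2$ and an invertible $2\times2$ matrix $R$ such that:*

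*i) $\phi T_0=\phi$, and $\phi$ sends each fixed point of $T_0$ to the coordinates $(\alpha,\beta)$ of its answers;*

*ii) feeding any $(x,a)$ at any state gives $\phi\Delta=R\kappa(x,a)+\phi F_0e$;*

*iii) for $w\in\operatorname{Fix}T_0$ we have $\phi(T_t-T_0)w=tR\Omega\phi w+O(t^2)\|w\|$.*

*Proof.* The powers $T_0^k$ converge, and $\operatorname{Fix}T_0$ is a plane by Lemma 2.4. This gives the spectral statement. Let $\phi w$ be the coordinates of the answers at $\lim_kT_0^kw$. Then i) holds and $\ker\phi=\operatorname{ran}(I-T_0)$.

For ii), let $\Lambda\subset\mathbf H^2$ be the graph of $\prod_l\partial f_l$ at $t=0$. The map $\kappa$ is onto $\mathbb R^2$ and vanishes on $\Lambda$ and on $\ker\rho$. Both subspaces have dimension $\dim\mathbf H$, and they meet in the plane (5). Hence
$$\ker\kappa=\Lambda+\ker\rho .$$

For $\delta=(u,v)\in\mathbf H^2$, the functions $f_l(\cdot-u_l)+\langle v_l,\cdot\rangle$ define a convex problem with graph $\Lambda+\delta$. A step on this shifted problem has the form
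$$w+\Delta=T_0w+S\delta+F_0e$$
with $S$ linear. The exact step has a fixed point if and only if $\phi S\delta=0$. The problem has a solution pair if and only if $\kappa(\delta)=0$. By Lemma 2.4 these conditions are equivalent, so $\phi S=R\kappa$ with $R$ invertible. Feeding $(x,a)$ is a step on the problem shifted by $\delta=(x,a)$, which proves ii).

For iii), let $w$ be fixed with coordinates $(\alpha,\beta)$. The projection onto $q_t^\perp$ is
$$P_t=P_0-t(qh^*+hq^*)+O(t^2).$$
At $t=0$, a call $j$ to $A_i$ has the query $\alpha K_ip+\gamma_j\beta q$. On queries within $O(t)$ of this one,
$$P_tc_j=P_0c_j-t\alpha q-\gamma_jt\beta h+O(t^2).$$
Up to $O(t^2)$, this is the resolvent of the shifted problem with $u_i=-t\alpha q$, $v_i=t\beta h$ and all other shifts zero. This shift does not depend on $j$.

By induction over the calls, $T_tw=w+S\delta+O(t^2)$. Since $\kappa(\delta)=t(\beta,-\alpha)$, iii) follows. ∎

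In the next theorem, $\rho^k$ is the residual of any selection of one answer per operator in iteration $k$.

**Theorem 2.7 (Divergence).** *Let a convergent scheme have a false fixed point for $\mathcal E$. Then there are $i,p,q$ and a constant $C$ such that the following holds on $(P_t)$ for all small $t>0$.*

*i) There is a run with $d(w^k)\to\infty$ and*
$$e^k\in\mathcal E,\qquad\|e^k\|\le Ct^2d(w^k),\qquad\min\{\|\Delta^k\|,\|\rho^k\|\}\ge\frac tC\,d(w^k). \tag{6}$$
*Along this run, $y_j^k$ is unbounded for every call $j$ to $A_1$.*

*ii) Let the update be $w^{k+1}=w^k+\lambda_k\Delta^k$, with $\lambda_k\ge0$ chosen by any rule. Then there is a run that satisfies (6) and $\inf_kd(w^k)>0$.*

*iii) The unrelaxed scheme also has a run that satisfies (6) and $1\le d(w^k)\le C$.*

*In particular, the scheme does not tolerate $\mathcal E$.*

*Proof.* For $t\ne0$ the fixed points on $(P_t)$ are exactly the idle states, so $d(w)$ is the norm of $w$ in $\mathbb R^D/W_0$. Passing to this quotient preserves false fixed points and does not increase $\|\Delta\|$. We may therefore assume $W_0=0$ and $d(w)=\|w\|$.

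*Choice of the problem.* Let $(\hat w,\hat x,\hat a)$ be a false fixed point, with error $\hat e\in\mathcal E$. We choose $i,p,q$ so that $\kappa(\hat x,\hat a)\ne0$.

- If $\sum_lK_l^*\hat a_l\ne0$, take $i=2$ and a vector $p\notin\ker K_2$ that is not orthogonal to this sum. Take any unit vector $q\perp K_2p$.
- Otherwise $\hat x_i\ne K_i\hat x_1$ for some $i$. Take $q$ along their difference. Since $\operatorname{rank}K_i\ge2$, there is a $p$ with $0\ne K_ip\perp q$.

Proposition 2.6 ii) now gives
$$g:=\phi F_0\hat e=-R\kappa(\hat x,\hat a)\ne0 .$$

*Choice of the errors.* For a parameter $M\ge0$, use at the state $w$ the error
$$e=Mt^2\langle g,\phi w\rangle\,\hat e. \tag{7}$$
The step becomes the linear map $T_{t,M}=T_t+Mt^2F_t\hat e\,g^*\phi$.

Let $M$ range over a bounded interval and let $|t|$ be small. The spectral projection of $T_{t,M}$ for its two eigenvalues near $1$ is a contour integral of $(\zeta-T_{t,M})^{-1}$ over a fixed circle [17, Chapter II]. It is real and analytic in $t$, and it differs by $O(t^2)$ from the projection for $M=0$.

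Its range $W$ is an invariant plane within $O(t)$ of $\operatorname{Fix}T_0$. Thus $\phi|_W$ has an inverse $\psi_{t,M}$, and $\psi_{t,M}=\psi_{t,0}+O(t^2)$. In the coordinates $\phi$, the map $w\mapsto\Delta$ on $W$ has the matrix
$$
\begin{aligned}
B&=\phi(T_t-T_0)\psi_{t,M}+Mt^2\phi F_t\hat e\,g^*\\
&=tR\Omega+t^2(Q+Mgg^*)+O(t^3).
\end{aligned}\tag{8}
$$
Here we used Proposition 2.6 i) and iii). The matrix $Q$ does not depend on $M$.

*The eigenvalues.* For $M=0$ the runs are exact, so they converge for both signs of $t$. By (8), the eigenvalues of $R\Omega$ must have zero real part. As $R\Omega$ is invertible, they are $\pm\mathrm i\omega$ with $\omega>0$.

Hence, for small $t>0$, the matrix $B$ has non-real eigenvalues $\mu,\bar\mu$ with
$$|\mu|=\omega t+O(t^2),\qquad 2\operatorname{Re}\mu=\operatorname{tr}B=t^2\big(\operatorname{tr}Q+M\|g\|^2\big)+O(t^3).$$
Fix $M_0>0$ with $\operatorname{tr}Q+M_0\|g\|^2>0$, and let $M\in[0,M_0]$.

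The real and imaginary parts of an eigenvector identify $W$ with $\mathbb C$, so that $\Delta=\mu w$. Since $B/t\to R\Omega$, the modulus $|w|$ is equivalent to $\|w\|$ uniformly in $t$ and $M$.

*The estimates.* On $W$, the bounds in (6) for $e$ and $\Delta$ follow from (7) and $|\mu|\sim\omega t$. The answers at $w\in W$ lie within $O(t)\|w\|$ of the pair (5) with $(\alpha,\beta)=\phi w$. A selection $(x,a)$ of answers satisfies $a_i\in\mathbb Rq_t$ and $x_i\perp q_t$. Therefore
$$\kappa(x,a)=t\big(\langle q,a_i\rangle,-\langle h,x_i\rangle\big)=t\,\Omega\phi w+O(t^2)\|w\| .$$
Since $\kappa$ is a linear function of $\rho$, this gives the bound for $\rho^k$.

*The runs.* Start at a nonzero point of $W$ and take $M=M_0$, so that $\operatorname{Re}\mu>0$. A relaxed step multiplies $|w|$ by $|1+\lambda_k\mu|\ge1$, which proves ii). Unrelaxed steps make $|w^k|$ grow geometrically.

For a call $j$ to $A_1$, the linear form $w\mapsto\langle p,y_j\rangle$ is nonzero on $W$. As $\mu$ is not real, its values at two consecutive iterates determine the first of these iterates linearly. So it is unbounded along the run, which proves i).

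Finally, $|1+\mu|<1$ for $M=0$, because exact runs converge, and $|1+\mu|>1$ for $M=M_0$. Some intermediate $M$ gives $|1+\mu|=1$, which proves iii).

By (6), $\|e^k\|\le C^2t\|\Delta^k\|$. So these runs pass any fixed relative test once $t$ is small. ∎

**Remark 2.8.** Changing the form of the test does not help. By (6), the errors are also small relative to $\|\rho^k\|$, and
$$\|e^k\|\le C^3\,\|\Delta^k\|^2/d(w^k). \tag{9}$$
Moreover, scaling the run in iii) by $Cr/t$ gives $\|\Delta^k\|\ge r$ and $\|e^k\|\le C^3rt$. This defeats every test $\|e\|\le\varphi(\|\Delta\|)$ with $\varphi\geq0$ nondecreasing and not identically zero.

The exact step of a reduced method (2) is a resolvent [3], hence firmly nonexpansive. For such schemes, (9) is optimal up to the constant.

**Proposition 2.9 (Second-order errors suffice).** *Let a scheme be convergent, and let $T$ be firmly nonexpansive for a given solvable convex problem. With $c$ from (3), every run with*
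$$8c\|e^k\|\le\|\Delta^k\|,\qquad 8c\|e^k\|\,d(w^k)\le\|\Delta^k\|^2$$
*converges.*

*Proof.* Write $d_k=d(w^k)$. By (3), $\|Tw^k-w^k\|\ge\frac78\|\Delta^k\|$. Firm nonexpansiveness, applied with the fixed point nearest to $w^k$, gives
$$d_{k+1}^2\le d_k^2-\tfrac{49}{64}\|\Delta^k\|^2+2cd_k\|e^k\|+c^2\|e^k\|^2\le d_k^2-\tfrac12\|\Delta^k\|^2 .$$
Thus $\Delta^k\to0$. If $d_k>0$, then
$$c\|e^k\|\le\frac{d_k^2-d_{k+1}^2}{4d_k}\le\tfrac12(d_k-d_{k+1}).$$
If $d_k=0$, then $\Delta^k=0$ and $e^k=0$. So the errors are summable.

Consequently the distance from $w^k$ to each fixed point converges. Every cluster point of $w^k$ is fixed, so $w^k$ converges to a fixed point. The answers converge by continuity, and their limit is a solution pair because the scheme is convergent. ∎

## 3 Applications to splitting methods

By Theorem 2.7 and (4), every scheme that tolerates $\mathcal E$ satisfies
$$D\ge\dim\rho(\mathcal L_{\mathcal E}). \tag{10}$$
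We now compute the right-hand side and give matching schemes. These schemes tolerate their errors for all maximal monotone operators. Each minimum below is therefore the same for convex problems and for monotone inclusions.

### 3.1 Fully inexact schemes

**Theorem 3.1.** *Among schemes for (1) with any number of calls that tolerate errors in all calls, the least state dimension is $n_1+\dots+n_N$.*

*Proof.* Here $\mathcal L_{\mathcal E}$ contains every triple and $\rho$ is onto, so (10) gives the lower bound.

The inexact method of partial inverses [12, 13] attains it. It has the state $w\in\mathbf H$, calls each operator once with $x_l+a_l=w_l+e_l$, and sets
$$\Delta=-P_Va-P_{V^\perp}x .$$
This is (2) with $\mathcal C=I$, with $\mathcal A$ the partial inverse of $\prod_lA_l$, and with $\tilde u=P_Vx+P_{V^\perp}a$ and $z=-\Delta$. The test in (2) reads $\|e\|\le\sigma\|e+\Delta\|$. It holds with $\sigma=\frac12$ whenever $\|e\|\le\frac13\|\Delta\|$. The convergence of $\tilde u^k$ and $z^k\to0$ give the convergence of the answers. ∎

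### 3.2 Douglas–Rachford and its graph extensions

Let $H_l=\mathbb R^n$ with $n\ge2$, and let $K_l=I$ for all $l$. Let $G$ be a connected directed graph on $\{1,\dots,N\}$ whose edges $(j,l)$ satisfy $j<l$. A frugal scheme *follows* $G$ if the query for $A_l$ uses only the state and the answers at nodes with a directed path to $l$. A *sink* is a node with no outgoing edge.

**Theorem 3.2.** *Let $E_1,\dots,E_N$ be subspaces of $\mathbb R^n$, and let $E$ be the sum of the $E_s$ over the sinks $s$ of $G$. Among frugal schemes that follow $G$ and tolerate $E_1\times\dots\times E_N$, the least state dimension is*
$$(N-1)n+\dim E .$$

*Proof. Lower bound.* Let $(p,q_2,\dots,q_N)$ be orthogonal to $\rho(\mathcal L_{\mathcal E})$, so that
$$\Big\langle p,\sum_la_l\Big\rangle+\sum_{l\ge2}\langle q_l,x_l-x_1\rangle=0\quad\text{on }\mathcal L_{\mathcal E}.$$
Every $x$ occurs in $\mathcal L_{\mathcal E}$, since the equations $e_l=0$ can be solved successively for the $a_l$. So $p=0$ implies that all $q_l$ vanish.

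Now let $s$ be a sink. Take $w=0$, $x=0$, $a_s\in E_s$ and all other $a_l=0$. No query uses $a_s$, so this triple lies in $\mathcal L_{\mathcal E}$. Hence $p\perp E_s$. The orthogonal complement of $\rho(\mathcal L_{\mathcal E})$ thus has dimension at most $n-\dim E$, and (10) gives the bound.

*Upper bound.* We add to the construction of [8] a node $N+1$ that carries the zero operator on $E$. Let $P$ be the orthogonal projection onto $E$. On $(\mathbb R^n)^N\times E$, define a positive semidefinite operator $L$ by
$$\langle Lx,x\rangle=\sum_{(j,l)\in G}\Big(\|x_j-x_l\|^2-\tfrac12\|P(x_j-x_l)\|^2\Big)+\frac12\sum_{l=1}^N\deg(l)\,\|Px_l-x_{N+1}\|^2 .$$
Its diagonal blocks are positive multiples of the identity, with $L_{ll}=\deg(l)I$ for $l\le N$. For distinct $j,l\le N$, the block $L_{lj}$ vanishes unless the nodes are adjacent.

The kernel of $L$ is $\{(p,\dots,p,Pp):p\in\mathbb R^n\}$. So $L=ZZ^*$ with $Z$ injective on $\mathbb R^D$, where $D=(N-1)n+\dim E$.

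Let $\Sigma$ be the skew operator with the same blocks as $L$ below the diagonal. Each of these blocks is a combination of $I$ and $P$, so $\langle\Sigma x,x'\rangle=0$ for $x,x'\in\ker L$. With $\mathbf A=A_1\times\dots\times A_N\times0$, put
$$\mathcal A=\begin{bmatrix}\mathbf A+\Sigma&-Z\\Z^*&0\end{bmatrix},\qquad\mathcal C=\begin{bmatrix}Z\\I\end{bmatrix}.$$
The operator $\mathcal A$ is maximal monotone. A point $x$ extends to a zero of $\mathcal A$ exactly when $x=(p,\dots,p,Pp)$ and $0\in\sum_lA_lp$. The operator $\mathcal{CC}^*+\mathcal A$ is block lower triangular with strongly monotone diagonal blocks, so its inverse is everywhere defined and Lipschitz.

For answers $(x_l,a_l)$, with $a_{N+1}=0$, define the defect
$$r=a+(L+\Sigma)x-Zw .$$
For each node $j\le N$ that is not a sink, choose a sink $\pi(j)$ reachable from it. For $l\leq N$, use the stepsize $\gamma_l=1/\deg(l)$ and the query
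$$c_l=\gamma_l\Big((Zw)_l-2\sum_{j<l}L_{lj}x_j-\sum_{j:\,\pi(j)=l}r_j\Big).$$
These queries follow $G$, and they give $e_l/\gamma_l=r_l+\sum_{\pi(j)=l}r_j$. Summing over the sinks yields
$$\sum_{l\le N}r_l=\sum_se_s/\gamma_s\in E .$$
Determine $x_{N+1}$ from the linear equation $r_{N+1}=-P\sum_{l\le N}r_l$, and set $\Delta=-Z^*x$.

Now $r\perp\ker L$, so $r=Z\epsilon$, where $\epsilon$ is a fixed linear function of $e$. Put $z=Z^*x$ and $\tilde u=(x,\,w+\epsilon-2z)$. Substitution gives
$$\mathcal Cz\in\mathcal A\tilde u,\qquad z+\mathcal C^*\tilde u-w=\epsilon,\qquad\mathcal C^*\tilde u-w=\epsilon+\Delta .$$
Thus (2) holds with $\sigma=\frac12$ whenever $\|\epsilon\|\le\frac13\|\Delta\|$, and hence whenever $\|e\|/\|\Delta\|$ is below a fixed positive constant.

It follows that $w^k$ and $x^k$ converge and $r^k\to0$. So $a^k$ converges too, and the limit is a solution pair. ∎

**Remark 3.3.** With a state of $N-1$ vectors, exactly the resolvents at the non-sinks can be made inexact. For a star whose centre is evaluated last, these are $N-1$ resolvents. If the centre is evaluated first, only one can be inexact.

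For $N=2$, the theorem shows that no frugal scheme with the memory of the Eckstein–Yao method [1, Algorithm 2] tolerates errors in the second resolvent. Unrestricted errors there require two full vectors, the number used in [10].

### 3.3 Chambolle–Pock

**Theorem 3.4.** *Let $N=2$ and $K=K_2$, with $\operatorname{rank}K\ge2$. Among frugal schemes that tolerate errors in the call made last, the least state dimension is $n_1+n_2$, for either order of the calls.*

*Proof.* Theorem 3.1 gives the upper bound. For the lower bound, suppose that
$$\langle p,a_1+K^*a_2\rangle+\langle q,x_2-Kx_1\rangle=0\quad\text{on }\mathcal L_{\mathcal E}.$$
Take $w=0$, so that the first query vanishes. The last answer is unconstrained.

If $A_2$ is called last, varying $(x_2,a_2)$ gives $q=0$ and $Kp=0$. The exact first answer $(x_1,a_1)=(-\gamma_1p,p)$ then gives $p=0$.

If $A_1$ is called last, varying $(x_1,a_1)$ gives $p=0$ and $K^*q=0$. The exact first answer $(x_2,a_2)=(q,-q/\gamma_1)$ then gives $q=0$.

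So $\rho(\mathcal L_{\mathcal E})=\mathbf H$, and (10) applies. ∎

At the critical stepsizes $\tau\theta\|K\|^2=1$, the inexact Chambolle–Pock method [1, Algorithm 3] depends on its primal–dual iterate only modulo the kernel of the preconditioner. Its reduced state has dimension less than $n_1+n_2$. Hence, for $\operatorname{rank}K\geq2$, it does not tolerate errors in the dual resolvent, and neither does any linear correction that keeps the reduced state.

### 3.4 Davis–Yin

Consider a method for $0\in A_1x+A_2x+Bx$ on $\mathbb R^n$, $n\ge2$, with $B$ cocoercive. Suppose that it uses fixed linear operations, evaluations of $B$, and one resolvent call to each of $A_1$ and $A_2$. For $B=0$ it is a frugal scheme. By Theorem 3.4, it needs a state of dimension $2n$ to tolerate errors in its last resolvent. The inexact Davis–Yin method [1, Algorithm 4] has a state of dimension $n$, so its last resolvent cannot be released in this way.

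**Remark 3.5.** The lower bounds concern the worst errors that a test admits, not those of a particular inner solver. Apart from relaxation parameters, they do not cover nonlinear or time-varying schemes. When an operator is called several times, Definition 2.2 requires all these calls to have the same limit. We leave open whether Theorem 3.1 holds for convex problems without that requirement.
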